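# The Hardness of Learning DNF by Boosting Halfspaces and Symmetric Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the PAC model of Valiant [23], an algorithm receives independent examples $(x,y)\in\{0,1\}^n\times\{-1,1\}$ from an unknown distribution and looks for a hypothesis $h$ that predicts $y$ from $x$. We measure $h$ by its *correlation* $\mathrm{cor}(h)=\mathrm{E}[y\,h(x)]$, so a Boolean hypothesis has accuracy $1/2+\mathrm{cor}(h)/2$. By boosting, DNF formulae would be learnable in polynomial time if one could always find a hypothesis of correlation $1/\mathrm{poly}(n)$.

Tarui and Tsukiji [22] studied this approach for *symmetric functions*, which depend only on how many of some chosen literals are true. Conjunctions, parities and majorities are examples. Using the approximate inclusion-exclusion of Linial and Nisan [18], they showed that enumerating such functions by length learns DNF in $2^{\tilde O(\sqrt n)}$ time. They also showed that, once a constant fraction of the labels may be wrong, the enumeration cannot stop before length $\Omega(\sqrt n)$.

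Their lower bound leaves open whether a cleverer search can find a *long* function quickly. Such a function exists, because some term of an $s$-term formula, or a constant, has correlation $\Omega(1/s)$. Hence no degree argument can exclude it, and the question is computational. The same question arises for halfspaces and for networks with one hidden layer.

The known results do not answer it. DNF and noisy conjunctions are now learnable in $2^{\tilde O(n^{1/3})}$ time [16, 7]. It is NP-hard to learn DNF by an OR of halfspaces [1], and randomized ETH gives a lower bound of $n^{\tilde\Omega(\log\log n)}$ for DNF hypotheses [17]. It is NP-hard to reach *constant* correlation with a noisy conjunction by a halfspace [12], or with a DNF formula by a function of constantly many halfspaces [13]. The subconstant bounds in [11] remain larger than every inverse polynomial, so they do not exclude boosting. The classical NP-hardness of training a network fixes its width [4]; see [3] for networks of unrestricted width. For arbitrary hypotheses, superpolynomial lower bounds are known under average-case assumptions [5, 6].

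We show that, under standard assumptions, no method of search helps. Our first result brings the correlation down from a constant to the level of random labels.

**Theorem 1.1.** Fix $\gamma,\varepsilon>0$. Given a list of $m$ examples, it is NP-hard under bounded-error randomized reductions to distinguish the following cases.

* **Yes.** A monotone read-once DNF formula with $O(\log m)$ terms agrees with all the examples.
* **No.** Every halfspace and every symmetric function agrees with at most a $1/2+m^{-1/2+\gamma}$ fraction of the examples.

The same holds if the Yes case says that one monotone conjunction agrees with a $1-\varepsilon$ fraction of the examples.

The exponent $-1/2$ cannot be improved on lists without contradictory examples (Lemma 2.4). In the No case, a majority vote of halfspaces and symmetric functions needs $\Omega(m^{1/2-\gamma})$ voters to fit the examples, whereas $O(\log m)$ voters suffice in the Yes case.

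Our second result bounds the running time for a much larger family of hypotheses. Section 2 defines a norm $\|h\|$ that is polynomial in $n$ for halfspaces, symmetric functions, polynomial-size decision trees, and one-hidden-layer networks of polynomial weight. A *$T$-learner* runs in time $T(n)$ and finds a hypothesis with $\|h\|\le T(n)$ and $\mathrm{cor}(h)\ge 1/T(n)$. It may use the examples in any way.

**Theorem 1.2.** There is a constant $c$ such that the following statements hold, both for monotone read-once DNF and for monotone conjunctions with any constant rate $\varepsilon>0$ of adversarial label noise.

(a) There is no $T$-learner with polynomial $T$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) There is no $T$-learner with $T=2^{n^{1/(\log\log n)^c}}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{N^{o(1)}})$.

(c) If some pseudorandom generator in $\mathrm{NC}^0$ has polynomial stretch and subexponential security, then for some $\delta>0$ there is no $T$-learner with $T=2^{n^\delta}$.

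The search in [22] is a $2^{\tilde O(\sqrt n)}$-learner for polynomial-size DNF. Under the assumption of (c), therefore, the best time for boosting symmetric functions is $2^{n^{\Theta(1)}}$, however they are found.

**Corollary 1.3.** Under the same three assumptions, and after adjusting $c$ and $\delta$, the bounds of Theorem 1.2 apply to any algorithm that, for every monotone read-once DNF formula and every distribution, finds one of the following in time $T$ with probability $2/3$:

1. a majority vote of at most $T$ halfspaces and symmetric functions, with error at most $1/(4T)$;
2. a one-hidden-layer ReLU network of any width and of weight at most $T$, whose hinge, logistic, exponential or square loss is at least $1/T$ below that of the zero function.

Note that an $s$-term formula has a ReLU network with $s$ hidden units, polynomial weight and zero hinge loss. Corollary 5.1 extends part (c) to networks of constant depth whose upper layers have small weights.

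These results have two limits. We do not reach the exponent $1/2$ of [22], and we obtain a polynomial exponent only under the cryptographic assumption. Also, our proofs need the bound on the weight, so they say nothing about thresholds of halfspaces with arbitrary real weights.

The proof starts from the two distributions behind the lower bound of [22], and takes an OR of independent copies in the manner of Minsky and Papert [19]. It then hides the relevant variables inside a constraint system. A long function either encodes a partial solution of the system, or is destroyed by noise, or behaves like a short function. The decoding of partial solutions follows Dinur and Safra [10]. Matching moments against halfspaces was used in [12], and the reduction of halfspaces to product functions is due to Gopalan, Kane and Meka [14]. The new step is Theorem 4.1, which gives an exponentially small correlation with all product functions at once.

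## 2. Learning Frameworks

Boolean concepts take the value $1$ for true and $-1$ for false. A *halfspace* is the sign of an affine function with arbitrary real coefficients.

**Definition 2.1.** A *product function* has the form $f(x)=\prod_{u=1}^n f_u(x_u)$, where each $f_u$ maps $\{0,1\}$ into the complex unit disc. For any $h:\{0,1\}^n\to\mathbb C$, let
$$\|h\|=\inf\Big\{\sum_i|a_i| \;:\; h=\sum_i a_if_i \text{ with product functions } f_i\Big\}.$$

Product functions are called Fourier shapes in [14]. We have $|h(x)|\le\|h\|$ for all $x$. Since product functions are closed under multiplication, we also have $\|hh'\|\le\|h\|\,\|h'\|$. The indicator of a conjunction is a product function, so a decision tree with $S$ leaves has norm at most $S$.

A *one-hidden-layer network* is a sum $\sum_i a_i\phi_i(w_i\cdot x+b_i)$, where each $\phi_i$ is 1-Lipschitz and $|\phi_i(0)|\le1$. Its *weight* is $\sum_i|a_i|(1+|b_i|+\|w_i\|_1)$.

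**Lemma 2.2.** A symmetric function has norm at most $\sqrt{n+1}$. A halfspace has norm $O(n\log n)$. A one-hidden-layer network of weight $W$ has norm $O(Wn\log n)$.

**Proof.** If $\ell$ is an affine function with integer coefficients, then $e^{2\pi ij\ell(x)/Q}$ is a product function for all $j$ and $Q$. Hence the norm of $F(\ell(x)\bmod Q)$ is at most the sum of the absolute Fourier coefficients of $F$ on $\mathbb Z_Q$.

For a symmetric function take $Q=n+1$. Parseval's identity and the Cauchy–Schwarz inequality bound the sum by $\sqrt{n+1}$.

A halfspace has integer coefficients of magnitude $2^{O(n\log n)}$ [20]. Its indicator therefore comes from an interval in $\mathbb Z_Q$ with $Q=2^{O(n\log n)}$. The Fourier coefficient of an interval at $j\ne0$ has magnitude at most $1/(2\min(j,Q-j))$, so the sum is $O(\log Q)$.

Finally, let $s_0<\dots<s_k$ be the values of $w\cdot x+b$ on the cube. Then
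$$\phi(w\cdot x+b)=\phi(s_0)+\sum_{i=1}^k\big(\phi(s_i)-\phi(s_{i-1})\big)\,\mathbf 1[w\cdot x+b\ge s_i].$$
Here $|\phi(s_0)|\le1+|b|+\|w\|_1$, and the other coefficients have absolute sum at most $\|w\|_1$. □

**Definition 2.3.** Let $T=T(n)\ge n$. A *$T$-learner* for a family of distributions is a randomized algorithm with two properties.

* On any sequence of examples it halts within $T$ steps. Its output is a program that computes, in time $T$, a real function $h$ with $\|h\|\le T$.
* On examples drawn from a distribution in the family, $\mathrm{cor}(h)\ge1/T$ with probability at least $2/3$.

For DNF, the family consists of all distributions of $(x,F(x))$ with $F$ a monotone read-once DNF formula. For noisy conjunctions, it consists of all joint distributions on which some monotone conjunction has accuracy at least $1-\varepsilon$.

The next lemma shows that the exponent in Theorem 1.1 is optimal.

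**Lemma 2.4.** Suppose that no point occurs with both labels in a list of $m$ examples. Then some parity has absolute correlation at least $m^{-1/2}$ on the list, and some halfspace has correlation at least $m^{-1/2}/(n+1)$.

**Proof.** The average of $(\sum_i y_i\chi(x_i))^2$ over all parities $\chi$ equals the number of pairs $(i,j)$ with $x_i=x_j$, which is at least $m$. Moreover, a parity is a sum of at most $n+1$ halfspaces. □

## 3. Inclusion-Exclusion and Constraint Systems

We need an explicit form of the negative result of [18], which is the one used in [22]. The construction below follows Špalek [21].

**Lemma 3.1.** Let $t\ge1$ be an integer, let $0<\varepsilon\le1/2$, and put $r=\lceil14/\varepsilon\rceil t^2$. There are distributions $\mu_1,\mu_{-1}$ on $\{0,1\}^r$ that have the same marginal on every set of at most $t$ coordinates and satisfy
$$\mu_1(0^r)\ge1-\varepsilon/2,\qquad \mu_{-1}(0^r)=0 .$$

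**Proof.** Let $L=\lceil14/\varepsilon\rceil$ and $S=\{0,1\}\cup\{Li^2:1\le i\le t\}$. For $a\in S$ put $\nu(a)=\prod_{b\in S\setminus\{a\}}(b-a)^{-1}$. Since $|S|=t+2$, Lagrange interpolation gives $\sum_a\nu(a)p(a)=0$ for every polynomial $p$ of degree at most $t$. Also $\nu(0)>0>\nu(1)$, and
$$\frac{|\nu(Li^2)|}{\nu(0)}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!\,(Li^2-1)}\le\frac4{Li^2}.$$
These ratios sum to at most $7/L\le\varepsilon/2$.

The positive and negative parts of $\nu$ have equal mass. Normalize them to probability distributions. Let $\mu_1$ and $\mu_{-1}$ draw a number from the positive and the negative part, respectively, and then a uniform string of that Hamming weight. The claims about $0^r$ follow.

The probability that $j\le t$ given coordinates are all 1 is a polynomial of degree $j$ in the weight, so it is the same under both distributions. By inclusion-exclusion, the marginals agree. □

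A *constraint system* $\Phi$ of arity $g$ over an alphabet $\Sigma$ is a list of predicates, each on a $g$-tuple of $\Sigma$-valued variables. Its *value* is the largest fraction of constraints that one assignment satisfies. We use two known forms of the PCP theorem.

**Theorem 3.2.** There are polynomial-time reductions from SAT instances of size $N$ to constraint systems, which map satisfiable instances to value 1 and unsatisfiable instances to value at most $\sigma$, with either of the following parameters.

(a) (Dinur, Fischer, Kindler, Raz and Safra [8]; see [9, Theorem 1.5].) $g=O(1)$, $|\Sigma|=2^{O(\sqrt{\log N})}$ and $\sigma=2^{-\sqrt{\log N}}$.

(b) (Dinur, Harsha and Kindler [9, Theorem 1.4].) $g=(\log\log N)^{O(1)}$, $|\Sigma|\le N$ and $\sigma=N^{-\Omega(1)}$.

The precise assumption of Theorem 1.2(c) is the following. For constants $g$ and $0<\alpha<1$ and all large $N$, there is a map $G:\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\alpha}\rceil}$ such that each output bit depends on $g$ input bits, and no circuit of size $2^{N^\alpha}$ distinguishes its output from a uniform string with advantage $1/N$. Generators of this kind are assumed, for example, in [15]. Their use for inapproximability appears in [2].

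**Lemma 3.3.** Let $k=\lceil\log N\rceil$. From $G$ and strings $Y^1,\dots,Y^k$ one can construct in polynomial time a system of arity $g$ over $\{0,1\}^k$ with the following properties. If all the strings are outputs of $G$, its value is 1. If they are independent and uniform, its value is at most $N^{-\alpha/2}$ with probability $1-o(1)$.

**Proof.** Take $N$ variables, so that an assignment is a $k$-tuple of seeds. The $j$th constraint says that, for every $p\le k$, the $j$th output of $G$ on the $p$th seed is $Y^p_j$. The first claim is immediate.

For uniform strings, a fixed assignment satisfies the constraints independently, each with probability $2^{-k}\le1/N$. For large $N$, the Chernoff bound shows that it satisfies an $N^{-\alpha/2}$ fraction with probability at most $2^{-N^{1+\alpha/2}}$. There are only $2^{Nk}$ assignments. □

A *local solution* of $\Phi$ is a pair $(K,b)$, where $K$ is a constraint and $b$ is an assignment to its variables that satisfies it. Let $V$ be the set of local solutions. Let $p(z)$ be the probability that the variable $z$ occupies a uniform position of a uniform constraint.

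For $C\subseteq V$, let $L_z(C)$ be the set of values that members of $C$ assign to $z$, and put
$$\mathrm{cost}(C)=\sum_z p(z)\,|L_z(C)|.$$
We say that $C$ *touches* $K$ if it contains some pair $(K,b)$.

**Lemma 3.4.** If $\mathrm{cost}(C)\le\lambda$ and $C$ touches at least an $\eta$ fraction of the constraints, then $\Phi$ has value at least $(\eta/2)\,(\eta/(2\lambda))^g$.

**Proof.** The cost is the expectation, over a uniform constraint, of the mean size of its $g$ lists. By Markov's inequality, at least an $\eta/2$ fraction of the constraints are touched and have mean list size at most $2\lambda/\eta$. For each of them, the product of the list sizes is at most $(2\lambda/\eta)^g$. Give every variable with a nonempty list an independent uniform value from its list. Each of these constraints is then satisfied with probability at least $(\eta/(2\lambda))^g$. □

## 4. Hiding a DNF Formula

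This section proves the theorem from which all of our lower bounds follow.

**Theorem 4.1.** Let $\Phi$ be a constraint system of arity $g$ over $\Sigma$, let $t\ge3$ and $B\ge1$ be integers, and let $0<\varepsilon\le1/2$. There is a distribution $\mathcal D$ on $\{0,1\}^n\times\{-1,1\}$ with the following properties. Both $n$ and the sampling time are polynomial in $|\Phi|$, $|\Sigma|^g$, $B$, $t$ and $1/\varepsilon$.

1. If $\Phi$ has value 1, then some monotone read-once DNF formula with $B$ terms has error at most $(\varepsilon^B+2^{-t})/2$.
2. If $\Phi$ has value at most
$$\Big(\frac{\varepsilon^2}{360\,t^3}\Big)^{g+1},\tag{1}$$
then $|\mathrm{cor}(h)|\le2^{-t}\|h\|$ for every function $h$.

We may increase $n$ by adding constant coordinates, since this affects neither property. Fair coins sample $\mathcal D$ to within statistical distance $2^{-10t}$, and we ignore this error below.

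Take $r$ from Lemma 3.1, so that $r\le15t^2/\varepsilon$, and set
$$M=|\Sigma|^g,\qquad \eta=\frac1{6r},\qquad \lambda=\frac{2t}{\varepsilon},\qquad \Delta=8t\,(BM/\eta)^2 .$$
The coordinates of $x$ are indexed by
$$(\beta,v,j,l)\in[B]\times V\times[r]\times[\Delta].$$
The $r\Delta$ coordinates with given $\beta$ and $v$ form the *cell* $(\beta,v)$. An example is generated from independent choices as follows.

1. For each $\beta\in[B]$, each variable $z$ and each $a\in\Sigma$, *mark* the triple $(\beta,z,a)$ with probability $1-e^{-\varepsilon p(z)/2}$. The cell $(\beta,(K,b))$ is *scrambled* if $(\beta,z,b(z))$ is marked for some variable $z$ of $K$. Fill all scrambled cells with independent fair bits.
2. For each $j\in[r]$, choose a uniform constraint $K_j$ and a uniform $l_j\in[\Delta]$. Let
$$E_j=\{(\beta,(K_j,b),j,l_j):\ \beta\in[B],\ (K_j,b)\in V\}.$$
These sets are pairwise disjoint.
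3. Choose $y\in\{-1,1\}$ uniformly. Choose a $B\times r$ matrix $Z$ whose rows are drawn independently from $\mu_y$.
4. In each unscrambled cell, set the coordinate $(\beta,v,j,l)$ to $Z_{\beta j}$ if it belongs to $E_j$, and to 0 otherwise.

The formula in the next lemma uses only negated variables. Complementing all coordinates of $x$ makes it monotone and does not change any norm.

**Lemma 4.2.** If $\Phi$ has value 1, then property 1 holds.

**Proof.** Let $\pi$ satisfy $\Phi$, and let $\pi_K$ be its restriction to the variables of $K$. Let the term $F_\beta$ say that all the cells $(\beta,(K,\pi_K))$, over all constraints $K$, are zero. The formula $F=F_1\vee\dots\vee F_B$ is read-once.

Suppose that $y=1$. The term $F_\beta$ holds if row $\beta$ of $Z$ is zero and no triple $(\beta,z,\pi(z))$ is marked. This event has probability at least $(1-\varepsilon/2)e^{-\varepsilon/2}\ge1-\varepsilon$, independently for different $\beta$. So $F$ is false with probability at most $\varepsilon^B$.

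Suppose that $y=-1$. For each $\beta$ there is a $j$ with $Z_{\beta j}=1$. If the cell $(\beta,(K_j,\pi_{K_j}))$ is unscrambled, it contains a 1. If it is scrambled, it is zero with probability $2^{-r\Delta}$. So $F$ is true with probability at most $B2^{-r\Delta}\le2^{-t}$. □

For property 2, fix a product function $f=\prod_uf_u(x_u)$ and put $d_u=|f_u(1)-f_u(0)|$. Call a cell *heavy* if the sum of $d_u^2$ over its coordinates is at least $8t$. Let
$$C=\{v\in V:\ (\beta,v)\text{ is heavy for some }\beta\}.$$

**Lemma 4.3.** If $\mathrm{cost}(C)>\lambda$, then $|\mathrm{cor}(f)|\le2^{-t}$.

**Proof.** For each pair $(z,a)$ with $a\in L_z(C)$, fix a $\beta$ for which marking $(\beta,z,a)$ scrambles a heavy cell. These triples are distinct, so the probability that none of them is marked is
$$e^{-\varepsilon\,\mathrm{cost}(C)/2}\le e^{-t}.$$

Now condition on marks that scramble some heavy cell, and on all other choices except the bits of that cell. The parallelogram law gives $|f_u(0)+f_u(1)|^2\le4-d_u^2$. Hence the conditional expectation of $yf(x)$ has magnitude at most
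$$\prod_u\Big|\frac{f_u(0)+f_u(1)}2\Big|\le\prod_u\Big(1-\frac{d_u^2}4\Big)^{1/2}\le e^{-t},$$
where $u$ ranges over the cell. Altogether $|\mathrm{cor}(f)|\le2e^{-t}\le2^{-t}$. □

**Lemma 4.4.** If $C$ touches at most an $\eta$ fraction of the constraints, then $|\mathrm{cor}(f)|\le2^{-t}$.

**Proof.** Let
$$\delta_j=\min\Big(2,\sum_{u\in E_j}d_u\Big).$$
These random variables are independent, because $\delta_j$ depends only on $(K_j,l_j)$.

Suppose that $C$ does not touch $K_j$. Then $E_j$ takes one coordinate from each of at most $BM$ cells, and none of these cells is heavy. In each of them, the Cauchy–Schwarz inequality bounds the average of $d_u$ over the choice of $l_j$ by $\sqrt{8t/\Delta}=\eta/(BM)$. Since $K_j$ is touched with probability at most $\eta$,
$$\mathrm E[\delta_j]\le2\eta+\eta=\frac1{2r}.\tag{2}$$

Fix the choices of steps 1 and 2, which are independent of $(y,Z)$. Write $Z^j$ for the $j$th column of $Z$. Then
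$$f(x)=A\prod_{j=1}^r G_j(Z^j),$$
where $G_j$ is the product of the factors of $f$ over the unscrambled coordinates in $E_j$, and $A$ is the product of the remaining factors. The number $A$ does not depend on $Z$, and $|A|,|G_j|\le1$. Changing one factor at a time shows that $|G_j(Z^j)-G_j(0)|\le\delta_j$. We expand around the zero matrix:
$$f(x)=A\sum_{J\subseteq[r]}\ \prod_{j\in J}\big(G_j(Z^j)-G_j(0)\big)\prod_{j\notin J}G_j(0).\tag{3}$$

The summand for $J$ depends only on the columns in $J$. If $|J|\le t$, then by Lemma 3.1 and the independence of the rows, these columns have the same joint distribution for both values of $y$. Such a summand contributes zero to $\mathrm E[yf(x)]$.

Every other summand of (3) has magnitude at most $\prod_{j\in J}\delta_j$. Averaging over the fixed choices and using (2), we obtain
$$|\mathrm{cor}(f)|\le\sum_{i>t}\binom ri(2r)^{-i}\le\sum_{i>t}2^{-i}=2^{-t}.$$
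□

**Proof of Theorem 4.1.** Property 1 is Lemma 4.2. For property 2 it suffices, by linearity, to treat a product function $f$. Our parameters satisfy
$$\frac\eta2>\frac\eta{2\lambda}=\frac{\varepsilon}{24rt}\ge\frac{\varepsilon^2}{360\,t^3}.$$
So (1) is smaller than the value guaranteed by Lemma 3.4. Hence either $\mathrm{cost}(C)>\lambda$, or $C$ touches less than an $\eta$ fraction of the constraints. Lemmas 4.3 and 4.4 cover these two cases. □ Theorem 4.1

## 5. Hardness of Learning DNF

We may assume throughout that $\varepsilon\le1/2$ and that $N$ is large.

**Proof of Theorem 1.1.** Take $\Phi$ from Theorem 3.2(a) and put $t=\lceil\log^2N\rceil$. Then (1) exceeds $2^{-\sqrt{\log N}}$. For every $B\le t$ we may take $n=N^a$ in Theorem 4.1, where $a$ is an absolute constant. Put $m=N^{\lceil4a/\gamma\rceil}$, so that $n\le m^{\gamma/4}$.

For the statement about DNF, apply Theorem 4.1 with $\varepsilon=1/2$ and $B=\lceil\log m\rceil+5$. For the statement about conjunctions, apply it with the given $\varepsilon$ and $B=1$. The reduction outputs $m$ independent examples from $\mathcal D$.

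Suppose that $\Phi$ has value 1. In the first case, the formula agrees with all the examples with probability at least $0.9$, by a union bound. In the second case, the conjunction agrees with a $1-\varepsilon$ fraction with probability $1-o(1)$, by Hoeffding's inequality.

Suppose that $\Phi$ has small value. A product function is specified by $2n$ points of the unit disc. Rounding each point to within $1/(nm)$ changes the function by at most $1/m$, and leaves $(nm)^{O(n)}$ functions. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every product function has absolute correlation at most
$$2^{-t}+O\Big(\sqrt{n\log m/m}\Big)$$
on the list. By Lemma 2.2, halfspaces and symmetric functions exceed this bound by a factor of at most $O(n\log n)$. The result is less than $m^{-1/2+\gamma}$. □ Theorem 1.1

**Proof of Theorem 1.2.** We first turn a $T$-learner into a test on constraint systems. Apply Theorem 4.1 with $\varepsilon=1/2$ and $B=t$ for DNF, and with the given $\varepsilon$ and $B=1$ for noisy conjunctions. Suppose that
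$$T=T(n)\le2^{t/4}.\tag{4}$$
Run the learner on examples from $\mathcal D$ to obtain $h$. Since $|h|\le T$, a further $O(T^4)$ examples estimate $\mathrm{cor}(h)$ to within $1/(4T)$ with probability $0.99$. Accept if the estimate exceeds $1/(2T)$.

If the value of $\Phi$ is at most (1), then $|\mathrm{cor}(h)|\le T2^{-t}\le T^{-3}$. The test accepts with probability at most $0.01$.

Now let the value be 1. For noisy conjunctions, $\mathcal D$ belongs to the learner's family. For DNF, let $F$ be the formula of Theorem 4.1. All labels seen by the learner agree with $F$, except with probability $T2^{-t}=o(1)$. Moreover, $\mathrm E[yh(x)]$ differs from $\mathrm E[F(x)h(x)]$ by at most $2T2^{-t}\le2T^{-3}$. In both cases the test accepts with probability at least $0.6$.

It remains to choose the systems and $t$.

(a) Use Theorem 3.2(a) with $t=\lceil\log^2N\rceil$. Then $n$ and $T$ are polynomial in $N$, and (4) holds. The test puts SAT in BPP.

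(b) Use Theorem 3.2(b). Write $\Lambda=\log\log N$, and let $a\ge1$ be a constant with $g\le\Lambda^a$. Put $t=\lceil N^{1/\Lambda^{a+1}}\rceil$. Then (1) is $N^{-o(1)}$, which exceeds $\sigma$. The construction needs $N^{O(g)}$ coordinates, so we may take $n=\lfloor N^{\Lambda^{a+1}}\rfloor$. With $c=2a+3$,
$$\log T=n^{1/(\log\log n)^c}\le N^{1/\Lambda^{a+2}}\le t/4 .$$
So (4) holds, and the test decides SAT in randomized time $2^{N^{o(1)}}$.

(c) Use Lemma 3.3 with $t=\lceil N^{\alpha/(8(g+1))}\rceil$. Then (1) is $\Omega(N^{-3\alpha/8})$, which exceeds $N^{-\alpha/2}$. Since $n$ is polynomial in $N$, some constant $\delta>0$ satisfies $n^\delta\le t/4$, and (4) holds.

The test distinguishes $k$ independent outputs of $G$ from $k$ uniform strings with constant advantage. Replacing the strings one at a time gives a circuit of size $2^{O(t)}<2^{N^\alpha}$ that distinguishes a single output with advantage $\Omega(1/\log N)$. This contradicts the security of $G$. □ Theorem 1.2

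**Proof of Corollary 1.3.** For a majority vote, count ties as errors and let $h$ be the sum of the voters. Then $yh(x)\ge1$ when the vote is right, and $yh(x)\ge-T$ always. Hence $\mathrm{cor}(h)\ge1/2$.

Each of the four losses has the form $\ell(yh(x))$, where $\ell$ is convex and $-2\le\ell'(0)<0$. Convexity gives
$$\mathrm E[\ell(yh(x))]\ge\ell(0)+\ell'(0)\,\mathrm{cor}(h).$$
So a network that gains $1/T$ over the zero function has $\mathrm{cor}(h)\ge1/(2T)$.

In both cases $\|h\|=O(Tn\log n)$ by Lemma 2.2. The size or weight of the output can be checked, and we replace an output that exceeds the bound by zero. Thus the algorithm yields a $(nT)^{O(1)}$-learner, and Theorem 1.2 applies with $c+1$ and $\delta/2$ in place of $c$ and $\delta$. □ Corollary 1.3

Finally, the inequality $\|hh'\|\le\|h\|\,\|h'\|$ lets us add layers. Call a network *$(L,A)$-bounded* if its first layer consists of arbitrary halfspaces and symmetric functions, and this is followed by $L$ layers of ReLU or linear units, each satisfying $1+|b|+\|w\|_1\le A$. The width is unrestricted.

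**Corollary 5.1.** Assume the generator of Theorem 1.2(c). For every constant $L$ there is a $\delta_L>0$ such that, with $A=n^{\delta_L}$, no algorithm finds an $(L,A)$-bounded network of correlation at least $1/A$, in time $2^A$ and with probability $2/3$, for every monotone read-once DNF formula and every distribution.

**Proof.** All values in such a network have magnitude at most $A^L$. Put $R=2A^L$ and $\xi=1/(2A^{L+1})$. By Jackson's theorem, some polynomial of degree $d=O(R/\xi)$ approximates ReLU to within $\xi$ on $[-R,R]$. This polynomial is bounded by $2R$ on the interval, so its coefficients have absolute sum at most $R\,2^{O(d)}$.

Replace every ReLU by this polynomial. Each layer turns an error $e$ into at most $Ae+\xi$. Hence all arguments stay in $[-R,R]$, and the output changes by at most $1/(2A)$.

Each layer also turns a norm bound $W\ge1$ into at most $R\,(O(AW))^d$. Starting from Lemma 2.2, the logarithm of the final norm is $A^{O(L^2)}\log n$. If $\delta_L$ is small enough, outputting the modified network gives a $2^{n^\delta}$-learner, contrary to Theorem 1.2(c). □
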